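# Online Coordination up to the Semidefinite Ratio: Tight Tracking Regret for Local and Coverage Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what unpredictability costs a team of $N$ robots that aims to coordinate as well as semidefinite programming does when the future is known. Each robot has a fixed number of actions. The objective is revealed in full after the robots act, and is a weighted sum of nonnegative terms with bounded total weight per robot. We treat arbitrary terms on boundedly many robots, and also coverage objectives with unbounded overlap.

We give a centralized polynomial-time algorithm whose approximation ratio is within any fixed $\varepsilon$ of the task's semidefinite integrality ratio $\rho_{\rm SDP}$. Its tracking regret is $O((\Delta+N)\log N)$ against every benchmark with $\Delta$ individual action switches, whatever the horizon $T$. Under the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no efficient algorithm has a ratio above $\rho_{\rm SDP}$.

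We also prove a matching lower bound. At every ratio above the linear-programming ratio $\rho_{\rm LP}$, every algorithm incurs regret $\Omega(\min\{NT,(\Delta+N)\log N\})$, even with unlimited computation. For coverage, we prove $\rho_{\rm LP}<\rho_{\rm SDP}$ for every number $K\ge2$ of actions. With two actions and at most three robots per target, the two ratios are $3/4$ and $7/8$, and the optimal regret changes order at both without any complexity assumption.

## I. Introduction

The utility of a robot team is often a sum of many small pieces:

- *Target tracking:* each target contributes according to the robot that observes it best.
- *Area monitoring:* each cell contributes if some sensor covers it.
- *Cooperative sensing:* a few nearby robots earn a reward that depends on their joint configuration.

When the environment is unpredictable, the robots face the problems

$$\max_{a\in[K]^N} f_t(a),\qquad t=1,\dots,T,\tag{1}$$

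and learn $f_t$ only after acting. Here $N$ is the number of robots and $K$ is the number of actions of each.

Xu, Zhou, and Tzoumas [1] studied (1) for monotone submodular $f_t$. They measured the environment's change by the number $\Delta$ of times that an *individual* robot's optimal action switches. Their Online Sequential Greedy algorithm attains the ratio $1/2$ of the greedy algorithm [2], with tracking regret $\tilde O(\sqrt{NT(\Delta+N)})$. They interpret this bound as the re-selection frequency that compensates for not knowing the future.

A team that knows the future can do considerably better than $1/2$. We therefore ask which regret, and hence which frequency, is needed to match the *best* efficient planner that knows $f_t$ in advance. We answer this up to constant factors for local and coverage tasks in which semidefinite programming improves on linear programming.

**Related Work.** Three lines of research are relevant.

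*a) Online submodular coordination.* Zhang et al. raised the ratio of [1] to $(1-\mathrm e^{-c})/c$ [3] and then to $1-c/\mathrm e$ [4], where $c$ is the curvature. Their regret grows as $\sqrt T$. Sharma et al. [5] replace $T$ by a prediction error, at ratio $1/(1+c)$. These algorithms are distributed and handle general submodular functions, which ours does not. For worst-case coverage, their ratios are at most $1-1/\mathrm e$. Si Salem et al. [6] obtain linear-programming ratios by combining a concave relaxation with a rounding that does not depend on the objective. We follow that general plan.

*b) Optimal approximation.* Raghavendra [7] and Raghavendra and Steurer [8] showed that one semidefinite program gives the best polynomial-time ratio for every constraint satisfaction problem, assuming the Unique Games Conjecture (UGC). A proof of UGC is announced in [9]. General reductions turn offline ratios into online ones [10], [11]. In particular, [8] and [10] together reach the semidefinite ratio against a *fixed* benchmark, with regret $\mathrm{poly}(N)\sqrt T$. That guarantee needs polynomially many steps to take effect. We show that the right number is $\Theta(\log N)$, even if some robots switch at every step.

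*c) Online matrix prediction.* Matrix exponential updates [12] and related methods learn fixed labelings from one pair of items per round [13], [14]. The tracking version in [15] counts changes of the whole benchmark matrix. This is too coarse here, since one robot's switch moves that matrix by order $\sqrt N$ in trace norm.

**Contribution.** We introduce *Online Semidefinite Coordination* (OSC). Constants below depend on $K$, the task, and the target ratio.

- *Efficiency:* OSC takes polynomial time per step and needs neither $T$ nor $\Delta$ (Proposition 1).
- *Effectiveness:* OSC attains ratio $\rho_{\rm SDP}-\varepsilon$ with tracking regret $O((\Delta+N)\log N)$ (Theorem 1). Submodularity is not required.
- *Optimality:* this regret is unavoidable at every ratio above $\rho_{\rm LP}$, up to the trivial cap $NT$ (Theorem 2). Ratios above $\rho_{\rm SDP}$ are intractable under UGC (Proposition 2).
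- *Target tracking:* the results extend to coverage with unbounded overlap, where OSC exceeds the ratio $1-(1-1/K)^K$ for every $K$ (Theorem 3). In one such task, both thresholds are unconditional (Theorem 4).

The main new tool is a matrix update that pays only $O(\log N)$ per individual switch (Lemma 1). The results are theoretical: OSC is centralized, and its constants are very large.

## II. Online Coordination with Local Objectives

We use the following notation:

- $[K]=\{1,\dots,K\}$, and logarithms are natural unless a base is shown.
- For $a\in[K]^r$, the vector $x(a)\in\{0,1\}^{rK}$ has entries $x(a)_{i,b}=\mathbf 1(a_i=b)$.
- For a distribution $\mu$ on $[K]^r$, $\bar x(\mu)=\mathbb E_\mu[x(a)]$ and $M(\mu)=\mathbb E_\mu[x(a)x(a)^\top]$.
- For a matrix $B$, $|B|_1$ and $|B|_\infty$ are entrywise norms, and $\|B\|$ is the spectral norm.

**Agents and Actions.** There are $N\ge2$ agents, each with $K\ge2$ actions. The number $K$ is fixed.

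**Objective Function.** A task specifies the pieces from which objectives are built.

**Definition 1 (Local Task).** A *local task* $\Lambda$ of arity $q$ is a nonempty set of functions $g:[K]^r\to[0,1]$ with $1\le r\le q$ and $\max g=1$. A *$\Lambda$-objective* is a finite sum

$$f(a)=\sum_e w_e\,g_e(a|_e).$$

Each term $e$ has a weight $w_e\ge0$, a function $g_e\in\Lambda$, and an ordered tuple of distinct agents. The symbol $|_e$ denotes restriction to these agents. The *load* of agent $i$ is $\sum_{e\ni i}w_e$, and the *total weight* is $W(f)=\sum_e w_e$.

**Definition 2 (Relaxation Ratios).** Let $\mathrm{opt}(f)=\max_a f(a)$. The values $\mathrm{lp}(f)$ and $\mathrm{sdp}(f)$ are the maxima of $\sum_e w_e\mathbb E_{\mu_e}[g_e]$ over local distributions $\mu_e$, subject to the following conditions, respectively:

- there are distributions $p=(p_1,\dots,p_N)$ on $[K]$ with $p|_e=\bar x(\mu_e)$ for all $e$;
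- there is an $NK\times NK$ matrix $Y\succeq0$ whose principal submatrices satisfy $Y|_e=M(\mu_e)$ for all $e$.

Set $\rho_{\rm LP}=\inf\mathrm{opt}(f)/\mathrm{lp}(f)$ and $\rho_{\rm SDP}=\inf\mathrm{opt}(f)/\mathrm{sdp}(f)$. The infima range over nonzero $\Lambda$-objectives on any number of agents.

We have $\rho_{\rm LP}\le\rho_{\rm SDP}\le1$. The second relaxation is the basic SDP of [7], [8]. Indeed, if $Y$ is the Gram matrix of vectors $v_{i,b}$, then agents sharing a term have the same unit vector $\sum_b v_{i,b}$. After rotating the connected components, this is the usual reference vector.

**Problem 1 (Online Local Coordination).** At each step $t=1,\dots,T$, the agents select $a_t\in[K]^N$ and earn $f_t(a_t)$. Here $f_t$ is a $\Lambda$-objective whose loads are at most $1$. Its list of terms is revealed after the agents act.

**Remark 1 (Environment).** The terms, their weights, and the groups of interacting agents may change arbitrarily between steps. In our upper bounds, $f_t$ may depend on $a_1,\dots,a_{t-1}$, but not on the random choices of step $t$. Our lower bounds use sequences fixed in advance.

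## III. Online Semidefinite Coordination (OSC) Algorithm

OSC maintains a matrix that describes how the agents' actions should be correlated. We first show how to track such a matrix, and then how to turn it into actions.

### A. The Problem of Tracking a Correlation Matrix

**Problem 2.** At each step, a learner selects an $n\times n$ matrix $Y_t\succeq0$, where $n\ge2$. It then observes a symmetric matrix $G_t$ and a diagonal matrix $D_t$ with

$$\sum_v|(G_t)_{uv}|\le(D_t)_{uu}\le1\quad\text{for all }u.\tag{2}$$

It earns $\operatorname{tr}(G_tY_t)$, while a benchmark $x_t\in[0,1]^n$ earns $x_t^\top G_tx_t$.

> **Algorithm 1: Matrix Tracker**, with parameter $\eta\in(0,1/2]$.
>
> Set $L=\log(n/\eta)$, $\gamma=\eta/L$, and $H_1=0$. At each step $t$:
>
> 1. Output $Y_t=\exp(H_t)$, and observe $G_t$ and $D_t$.
> 2. Set $\tilde H_t=H_t+\eta G_t+\gamma^2H_tD_tH_t$.
> 3. Obtain $H_{t+1}$ by clipping the eigenvalues of $\tilde H_t$ to $[-L,L]$.

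**Lemma 1 (Matrix Tracking).** For all $x_1,\dots,x_T\in[0,1]^n$, with $P=\sum_{t<T}\|x_{t+1}-x_t\|_1$,

$$\sum_t\big[x_t^\top G_tx_t-\operatorname{tr}(G_tY_t)\big]\le4\eta\sum_t\operatorname{tr}\big(D_t(Y_t+I)\big)+\frac{3L(n+P)}{\eta^2}.$$

**Intuition Behind Algorithm 1.** The term $\eta G_t$ is the usual matrix exponential update [12]. When the benchmark moves from $z-\delta$ to $z$, its score $z^\top Hz$ changes by about $2\delta^\top Hz$. For a single coordinate, this can be of order $\sqrt n$. The term $HDH$ completes the square and absorbs this change.

The same quadratic form appears in the prediction step of a Kalman filter, which has been used for drifting regression [17]. Weighting it by $D_t$ makes each agent adapt only in proportion to its load, in the spirit of Variable Share [16]. This is what lets us remove the dependence on $T$.

### B. The OSC Algorithm

The matrix $Y_t$ need not be feasible for the SDP, so we penalize infeasibility. For $\lambda\ge1$, $g\in\Lambda$, and a symmetric matrix $Z$, define

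$$\psi_g(Z)=\max_\mu\big\{\mathbb E_\mu[g]-\lambda|Z-M(\mu)|_\infty\big\}.$$

By the minimax theorem,

$$\psi_g(Z)=\min_{B=B^\top,\ |B|_1\le\lambda}\ \max_a\big\{g(a)+\operatorname{tr}(BZ)-x(a)^\top Bx(a)\big\}.\tag{3}$$

Thus a minimizer $B$ satisfies

$$g(a)\le\psi_g(Z)+x(a)^\top Bx(a)-\operatorname{tr}(BZ)\quad\text{for all }a.\tag{4}$$

The agents must round $Y_t$ before seeing $f_t$. The next lemma adapts the rounding of [8] to this requirement.

**Lemma 2 (Objective-Independent Rounding).** For every local task $\Lambda$ and $\theta\in(0,1]$, there are $\lambda\ge1$ and a randomized procedure $\mathrm{Round}$, depending only on $\Lambda$ and $\theta$, with the following property. For every $N$, every $Y\succeq0$, every $g\in\Lambda$, and every tuple $e$ of distinct agents of matching length,

$$\mathbb E\big[g(\mathrm{Round}(Y)|_e)\big]\ge\rho_{\rm SDP}\,\psi_g(Y|_e)-\theta.$$

The procedure projects the Gram vectors of $Y$ to a constant dimension and then consults a random table of constant size.

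> **Algorithm 2: OSC**, with parameter $\varepsilon\in(0,1)$.
>
> Set $\theta=\varepsilon K^{-q}/2$, take $\lambda$ from Lemma 2, and set $\eta=\theta/(16\lambda qK)$. Start Algorithm 1 with $n=NK$. At each step $t$:
>
> 1. Get $Y_t$ from Algorithm 1.
> 2. With probability $1-\varepsilon$, execute $\mathrm{Round}(Y_t)$. Otherwise, execute a uniformly random joint action.
> 3. Observe $f_t$. For each term $e$, find a minimizer $B_e$ in (3) for $g_e$ and $Y_t|_e$. Pad it with zeros to size $n\times n$.
> 4. Set $G_t=\lambda^{-1}\sum_e w_eB_e$. Let $D_t$ be diagonal, with the load of agent $i$ at every index $(i,b)$.
> 5. Pass $G_t$ and $D_t$ to Algorithm 1.

Condition (2) holds because $|B_e|_1\le\lambda$.

## IV. Performance Guarantees of OSC

### A. Computational Complexity of OSC

We count real arithmetic operations. Scalar exponentials and random samples have unit cost, and a symmetric eigendecomposition costs $O(n^3)$. The distribution of the table in Lemma 2 is a fixed finite part of the program.

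**Proposition 1 (Computational Complexity).** If $f_t$ has $E_t$ terms, step $t$ of OSC takes $O(N^3+E_t)$ operations.

Indeed, a step uses a constant number of matrix products and eigendecompositions, one table lookup per agent, and one constant-size linear program per term.

### B. Approximation Performance of OSC

**Definition 3 ($\alpha$-Approximate Tracking Regret).** For a benchmark $a^\star_1,\dots,a^\star_T\in[K]^N$, let

$$\mathrm{Reg}^\alpha=\alpha\sum_t f_t(a_t^\star)-\sum_t f_t(a_t),\qquad\Delta=\sum_{t<T}\sum_i\mathbf 1(a^\star_{i,t}\ne a^\star_{i,t+1}).$$

The *minimax regret* $R^\alpha(N,T,\Delta)$ is the infimum, over all algorithms, of the worst-case expected regret. The worst case ranges over objective sequences and benchmarks with at most $\Delta$ switches.

Taking $\alpha=1/2$ and $a^\star_t\in\arg\max f_t$ gives the definition in [1]. Since $W(f_t)\le N$, we always have $R^\alpha\le NT$ for $\alpha\le1$.

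**Theorem 1 (Approximation Performance).** For every local task $\Lambda$ and $\varepsilon\in(0,1)$, there is $C=C(\Lambda,\varepsilon)$ such that OSC guarantees

$$\mathbb E\big[\mathrm{Reg}^{\rho_{\rm SDP}-\varepsilon}\big]\le C\,(\Delta+N)\log N$$

for all $N$ and $T$, and all benchmarks with at most $\Delta$ switches. The benchmark may be chosen in hindsight.

### C. Optimality of OSC

**Theorem 2 (Matching Lower Bound).** For every local task and $\alpha\in(\rho_{\rm LP},1]$, there are $c>0$ and $N_0$ such that, for all $N\ge N_0$, $T\ge1$, and $\Delta\ge0$,

$$R^\alpha(N,T,\Delta)\ge c\min\{NT,\ (\Delta+N)\log N\}.$$

This holds even if each $a^\star_t$ is required to maximize $f_t$.

Together, the two theorems give, for $N\ge N_0$,

$$\boxed{R^\alpha(N,T,\Delta)=\Theta\big(\min\{NT,\ (\Delta+N)\log N\}\big)\quad\text{whenever }\rho_{\rm LP}<\alpha<\rho_{\rm SDP}.}\tag{5}$$

The ratios on either side of this interval are handled by more standard arguments.

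**Proposition 2 (Other Ratios).** Fix a local task.

1. If $\alpha<\rho_{\rm LP}$, a polynomial-time algorithm has expected regret $O(\Delta+N)$.
2. Assume UGC, and let the task be rational-valued and $\alpha>\rho_{\rm SDP}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm has expected regret $\mathrm{poly}(N)\,T^{1-\delta}$ for a fixed $\delta>0$, even when $\Delta=0$.

**Remark 2 (Re-Selection Frequency).** The quantity $\tau=NT/(\Delta+N)$ is the average number of steps for which a benchmark action is held. Fix $\alpha$ as in (5). To keep the regret per agent and step below a small enough constant, it is necessary and sufficient that $\tau$ be at least of order $\log N$.

**Remark 3 (Ties).** The maximizers in our lower bounds are not unique. This is unavoidable. If the benchmark were always the unique maximizer, an algorithm with unlimited computation could replay the previous one and lose at most $\Delta+N$.

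## V. Application to Multi-Target Tracking with Multiple Robots

A *coverage term* has the form $g(a)=\mathbf 1(a_i\in S_i\text{ for some }i)$, with nonempty sets $S_i\subseteq[K]$. Let $\mathrm{Cov}_{K,q}$ consist of the coverage terms on at most $q$ agents, and let $\mathrm{Cov}_K=\bigcup_q\mathrm{Cov}_{K,q}$. Our definitions apply unchanged to $\mathrm{Cov}_K$.

The tracking objective of [1] has the form $\sum_j\max_i\phi_j(i,a_i)$, where $\phi_j\ge0$ is the inverse distance to target $j$. It is a $\mathrm{Cov}_K$-objective with at most $NK$ terms per target, because

$$\max_i\phi_j(i,a_i)=\int_0^\infty\mathbf 1\big(\phi_j(i,a_i)>s\text{ for some }i\big)\,ds.$$

The load of robot $i$ is $\sum_j\max_b\phi_j(i,b)$. Up to a factor $K$, our load assumption therefore says that no single action is worth more than $1$.

### A. Any Number of Robots per Target

**Theorem 3 (Coverage).** For every fixed $K\ge2$, Theorems 1 and 2 and Proposition 2 hold for $\mathrm{Cov}_K$, with a polynomial-time modification of OSC. Moreover,

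$$\rho_{\rm SDP}(\mathrm{Cov}_K)>\rho_{\rm LP}(\mathrm{Cov}_K)=1-(1-1/K)^K>1-1/\mathrm e.$$

In particular, the interval in (5) is nonempty for every $K$.

### B. Two Actions and Three Robots per Target

In the next case, the upper threshold is also visible with unlimited computation.

**Theorem 4 (Two Unconditional Thresholds).** For $\mathrm{Cov}_{2,3}$, fixed $\alpha$, and large $N$,

$$R^\alpha(N,T,\Delta)=\begin{cases}O(\Delta+N),&\alpha<3/4,\\ \Theta(\min\{NT,(\Delta+N)\log N\}),&3/4<\alpha<7/8,\\ \Omega(\min\{NT,(\Delta+N)\,\ell(N)\}),&7/8<\alpha\le1.\end{cases}$$

Here $\ell(N)=\exp\big(c(\log\log N)^2/\log\log\log N\big)$ for an absolute constant $c>0$, so $\ell(N)$ exceeds every fixed power of $\log N$ for large $N$. Both upper bounds are attained in polynomial time.

## VI. Conclusion

**Summary.** For local and coverage tasks with a fixed number of actions, unpredictability does not lower the semidefinite approximation ratio. Between the linear and semidefinite ratios, its worst-case cost is $\Theta(\log N)$ per robot and per individual switch, up to the trivial cap $NT$.

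**Future Work.** Three questions remain open.

*a) Distributed implementation.* Can the same regret be attained with local messages or with bandit feedback?

*b) Ratios at and above the thresholds.* We do not determine the regret exactly at the two thresholds, or with unlimited computation above $\rho_{\rm SDP}$. Appendix G connects the latter case to the length of locally decodable codes.

*c) Dynamics.* As in [1], the benchmark is evaluated on the objectives that actually occurred. Benchmarks whose own motion changes later objectives require a different analysis.

## Appendix

### A. Proof of Lemma 1

Note that $L\ge1$ and $\|H_t\|\le L$.

*A smoothed benchmark.* Define

$$z_0=x_1,\qquad u_t=x_t-z_{t-1},\qquad z_t=z_{t-1}+\gamma D_tu_t.$$

Then $z_t\in[0,1]^n$, $\|u_t\|_\infty\le1$, and $x_t-z_t=(I-\gamma D_t)u_t$. Setting $x_{T+1}=x_T$, we get

$$\|u_{t+1}\|_1\le\|x_{t+1}-x_t\|_1+\|u_t\|_1-\gamma\|D_tu_t\|_1.$$

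Since $u_1=0$, summing gives

$$\sum_t\|D_tu_t\|_1\le P/\gamma=PL/\eta.\tag{6}$$

We use the potential $\Psi_t=\operatorname{tr}\exp(H_t)-z_{t-1}^\top H_tz_{t-1}$. Fix $t$, and drop the subscript from all quantities except $z$. Put $Q=HDH$ and $A=\eta G+\gamma^2Q$, so that $\tilde H=H+A$.

*The trace.* By (2) and Cauchy–Schwarz, for every vector $y$,

$$\|Gy\|_2^2\le\sum_u\sum_v|G_{uv}|\,y_v^2\le y^\top Dy.$$

Thus $G^2\preceq D\preceq I$. Also $0\preceq Q\preceq L^2I$. It follows that $\|A\|\le\eta+\eta^2\le1$ and

$$A^2\preceq2\eta^2G^2+2\gamma^4Q^2\preceq2\eta^2D+2\gamma^4L^2Q.$$

Since $H$ and $Y$ commute, $\operatorname{tr}(YQ)=\operatorname{tr}(D\,HYH)\le L^2\operatorname{tr}(DY)$. The Golden–Thompson inequality and $\exp(A)\preceq I+A+A^2$ now give

$$\operatorname{tr}\exp(\tilde H)\le\operatorname{tr}\big(Y(I+A+A^2)\big)\le\operatorname{tr}Y+\eta\operatorname{tr}(GY)+4\eta^2\operatorname{tr}(DY).\tag{7}$$

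Here we used $\gamma L=\eta$ and $3\eta^2+2\eta^4\le4\eta^2$.

*The benchmark's score.* Expanding $z_{t-1}=z_t-\gamma Du$,

$$z_{t-1}^\top Hz_{t-1}=z_t^\top Hz_t-2\gamma\,u^\top DHz_t+\gamma^2u^\top DHDu.$$

The middle term equals $-2\langle D^{1/2}u,\gamma D^{1/2}Hz_t\rangle$, so it is at most $u^\top Du+\gamma^2z_t^\top Qz_t$. The last term is at most $\gamma^2L\,u^\top Du\le u^\top Du$. Furthermore, $u^\top Du\le\|Du\|_1$.

By (2),

$$|x^\top Gx-z_t^\top Gz_t|=|(x-z_t)^\top G(x+z_t)|\le2\|Du\|_1.$$

Combining these bounds and using $2\eta\le1$,

$$z_t^\top\tilde Hz_t\ge z_{t-1}^\top Hz_{t-1}+\eta\,x^\top Gx-3\|Du\|_1.\tag{8}$$

*Clipping.* Write $H_{t+1}=\tilde H-E_++E_-$, where $E_+,E_-\succeq0$ are the excesses above $L$ and below $-L$. Convexity of the exponential gives

$$\operatorname{tr}\exp(H_{t+1})\le\operatorname{tr}\exp(\tilde H)-\mathrm e^{L}\operatorname{tr}E_++\mathrm e^{-L}\operatorname{tr}E_-.$$

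Also $z_t^\top E_+z_t\le n\operatorname{tr}E_+\le\mathrm e^L\operatorname{tr}E_+$.

Let $\Pi$ project onto the eigenspaces of $\tilde H$ with eigenvalues below $-L$. Condition (2) implies $G\succeq-D$, so $\tilde H\succeq-LI-\eta D$. Therefore

$$\operatorname{tr}E_-=\operatorname{tr}\big(\Pi(-LI-\tilde H)\big)\le\eta\operatorname{tr}D.$$

Since $\mathrm e^{-L}\le\eta$,

$$\Psi_{t+1}\le\operatorname{tr}\exp(\tilde H)-z_t^\top\tilde Hz_t+\eta^2\operatorname{tr}D.\tag{9}$$

*Summation.* Inequalities (7)–(9) yield

$$\eta\big[x^\top Gx-\operatorname{tr}(GY)\big]\le\Psi_t-\Psi_{t+1}+4\eta^2\operatorname{tr}\big(D(Y+I)\big)+3\|Du\|_1.$$

Sum over $t$, and use (6), $\Psi_1=n$, and $\Psi_{T+1}\ge-nL$. Dividing by $\eta$ proves the lemma. ∎

### B. Proof of Lemma 2

Write $\rho=\rho_{\rm SDP}$ and $\sigma=\theta/3$. Steps 1 and 2 are versions of the robustness and dimension-reduction arguments of [8].

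*Step 1: Repairing a nearly feasible solution.* We claim that some $\delta\in(0,1]$, depending only on $K,q,\sigma$, has the following property. If $W(f)\le1$, $Y\succeq0$, and $\big|Y|_e-M(\mu_e)\big|_\infty\le\delta$ for all terms, then

$$\mathrm{sdp}(f)\ge\sum_e w_e\mathbb E_{\mu_e}[g_e]-\sigma.\tag{10}$$

In this step, $O(\cdot)$ hides constants depending only on $K$ and $q$. Discard agents that occur in no term. For each remaining agent $i$, let $p_i$ be its marginal under one of its distributions $\mu_e$. Its other marginals are entrywise within $2\delta$ of $p_i$.

Let $v_{i,b}$ be Gram vectors of $Y$, and let $C$ be the Gram matrix of the centered vectors

$$v_{i,b}-p_{i,b}\sum_{b'}v_{i,b'}.$$

These sum to zero over $b$, so every $K\times K$ block $C_{ij}$ has zero row and column sums. The same centering map sends $x(a)$ to $x(a)-p$. Hence $C|_e=\mathrm{Cov}_{\mu_e}(x(a))+O(\delta)$.

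Put $s=\sigma/(2q)$, $p_i'=(1-s)p_i+s\mathbf 1/K$, and $\Sigma(p_i)=\operatorname{diag}(p_i)-p_ip_i^\top$. Let $\Pi$ project onto $\mathbf 1^\perp\subset\mathbb R^K$. Then

$$\Sigma(p_i')\succeq(1-s)\Sigma(p_i)+(s/K)\Pi.$$

The matrix $C_{ii}-\Sigma(p_i)$ is $O(\delta)$ and annihilates $\mathbf 1$. Thus $F_i=\Sigma(p_i')-(1-s)^2C_{ii}\succeq0$ for small $\delta$. Define

$$Y'=p'p'^\top+(1-s)^2C+\bigoplus_iF_i\succeq0.$$

Let $\nu_e$ be obtained from $\mu_e$ by independently replacing each action with a uniform one with probability $s$. Then $Y'|_e=M(\nu_e)+O(\delta)$, and every atom of $\nu_e$ has mass at least $(s/K)^q$.

Extend $M$ linearly to signed measures. The matrix $Y'|_e$ lies in its range. Indeed, by the zero row and column sums, it is the image of

$$a\mapsto\prod_ip'_{i,a_i}+(1-s)^2\sum_{i<j}C_{ij}(a_i,a_j)\prod_{l\ne i,j}p'_{l,a_l},$$

where all indices range over the agents of $e$. A linear map in fixed dimension has a bounded right inverse on its range. So $Y'|_e-M(\nu_e)=M(\zeta_e)$ for some $\zeta_e$ with $\|\zeta_e\|_1=O(\delta)$.

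Taking the trace of a diagonal block shows that $\zeta_e$ has total mass zero. For small $\delta$, the measures $\nu_e+\zeta_e$ are therefore probability distributions. Together with $Y'$, they form a feasible SDP solution. Each term loses at most $qs+O(\delta)\le\sigma$, which proves (10).

*Step 2: Finitely many types.* Set $\lambda=3/\delta$, and let $k$ be a large constant. Fix a finite $(\delta/12)$-net inside the ball of radius $2$ in $\mathbb R^k$.

Multiply all Gram vectors of $Y$ by one random matrix with $k$ rows and independent $\mathcal N(0,1/k)$ entries. Move each image to its nearest net point. The *type* of an agent consists of its $K$ net points and an independent uniform color in $[k]$. The set $\mathcal T$ of possible types is finite and independent of $N$.

A *configuration* consists of a function $g\in\Lambda$, a tuple of types of matching length, and a distribution $\mu$. Call it *good* if the types are distinct and the Gram matrix of their net points is entrywise within $\delta$ of $M(\mu)$.

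Fix $g$ and $e$. We may assume $\psi_g(Y|_e)>0$, since otherwise the lemma is trivial. Let $\mu$ attain the maximum defining $\psi_g(Y|_e)$. Then

$$\mathbb E_\mu[g]\ge\psi_g(Y|_e),\qquad\big|Y|_e-M(\mu)\big|_\infty\le\delta/3.$$

The Gram vectors of $e$ thus have squared norm at most $4/3$. Their projected inner products are unbiased and have variance at most $4/k$.

For large $k$, Chebyshev's inequality and a union bound show that, with probability at least $1-\sigma$, these inner products all change by at most $\delta/3$ and the colors in $e$ are distinct. The images then lie in the ball, and moving them to the net changes inner products by at most another $\delta/3$. So $g$, the types of $e$, and $\mu$ form a good configuration with probability at least $1-\sigma$.

*Step 3: One table for all objectives.* We claim that some distribution on tables $\phi:\mathcal T\to[K]$ satisfies

$$\mathbb E_\phi\big[g(\phi(\tau_1),\dots,\phi(\tau_r))\big]\ge\rho\,\mathbb E_\mu[g]-\sigma\tag{11}$$

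for every good configuration $(g,\tau_1,\dots,\tau_r,\mu)$.

Take finitely many good configurations, with weights summing to one. They define a $\Lambda$-objective whose agents are the types. The Gram matrix of the net points meets the hypothesis of Step 1. By (10) and the definition of $\rho$, some table satisfies the weighted average of (11).

The minimax theorem then gives a distribution on tables that satisfies (11) for each of these configurations. The distributions on tables form a compact simplex, and each condition is closed. Hence one distribution satisfies all the conditions. We make its probabilities rational at a further loss of at most $\sigma$.

The procedure $\mathrm{Round}$ draws $\phi$ independently and applies it to each agent's type. The total loss is at most $3\sigma=\theta$. ∎

### C. Proof of Theorem 1

Write $\rho=\rho_{\rm SDP}$, $x_t=x(a_t^\star)$, and $\psi_{t,e}=\psi_{g_e}(Y_t|_e)$. Then $P\le2\Delta$. Summing (4) over the terms gives

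$$f_t(a_t^\star)\le\sum_e w_e\psi_{t,e}+\lambda\big[x_t^\top G_tx_t-\operatorname{tr}(G_tY_t)\big].$$

Also, $\operatorname{tr}(D_t(Y_t+I))=\sum_e w_e\operatorname{tr}(Y_t|_e+I)$. Lemma 1 therefore yields

$$\sum_tf_t(a_t^\star)\le\sum_{t,e}w_e\big[\psi_{t,e}+4\eta\lambda\operatorname{tr}(Y_t|_e+I)\big]+J,\qquad J=\frac{3\lambda L(NK+2\Delta)}{\eta^2}.\tag{12}$$

Let $y$ be the largest diagonal entry of $Y_t|_e$. By the choice of $\eta$, the bracket in (12) is at most $\psi_{t,e}+\theta(y+1)/4$.

- If $y\le3$, this is at most $\psi_{t,e}+\theta$.
- If $y>3$, then $\psi_{t,e}\le1-\lambda(y-1)\le2-y$, and the bracket is negative.

So the bracket is always at most $\max\{\psi_{t,e},0\}+\theta$. Since $g_e\ge0$, Lemma 2 also holds with $\max\{\psi_{t,e},0\}$ in place of $\psi_{t,e}$. Thus

$$\rho\sum_tf_t(a_t^\star)\le\sum_t\big[\mathbb E_tf_t(\mathrm{Round}(Y_t))+2\theta W(f_t)\big]+J,\tag{13}$$

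where $\mathbb E_t$ averages only over the random choices of step $t$.

A uniform joint action earns at least $K^{-q}W(f_t)$ in expectation, since $\max g_e=1$. Multiply (13) by $1-\varepsilon$ and use $2\theta=\varepsilon K^{-q}$:

$$(1-\varepsilon)\rho\sum_tf_t(a_t^\star)\le\sum_t\mathbb E_tf_t(a_t)+J.$$

This holds for every realized sequence and every benchmark with at most $\Delta$ switches. Take expectations, and note that $(1-\varepsilon)\rho\ge\rho-\varepsilon$ and $J=O((\Delta+N)\log N)$. ∎

### D. Proof of Theorem 2

We replace each agent of an LP gap instance by many copies, as is done in other models [7], [18]. A chain of hidden permutations then keeps one optimal joint action concealed for $\Omega(\log N)$ steps.

*The base objective.* Choose a $\Lambda$-objective $f^0$ with $\mathrm{opt}(f^0)<\alpha\,\mathrm{lp}(f^0)$, scaled to have loads at most $1$. Index its agents by $v\in\mathbb Z_m$, with $m\ge2$.

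The LP has rational constraints, so it has a rational optimal solution $(p,\mu)$. Let $R$ be a common denominator. Let $\Omega_v$ be the set of strings $\omega:[R]\to[K]$ with empirical distribution $p_v$, and put $S=\sum_v|\Omega_v|$. For each term $e$, fix strings $\omega^{e,v}\in\Omega_v$, $v\in e$, whose joint empirical distribution is $\mu_e$.

*One epoch.* Let $h=\lfloor\log_m(N/S)\rfloor$. We use the $m^hS\le N$ agents

$$(y,v,\omega),\qquad y\in\mathbb Z_m^h,\quad v\in\mathbb Z_m,\quad\omega\in\Omega_v.$$

The other agents occur in no term. Draw independent uniform permutations $\pi_{t,b}$ of $[R]$, for $t\in[h]$ and $b\in\mathbb Z_m$. Set

$$\Pi_t(y)=\pi_{1,y_1}\circ\cdots\circ\pi_{t,y_t}.$$

At step $t\le h$, let $y^v$ denote $y$ with $v$ added to coordinate $t$. With $\sigma$ a uniform permutation of $[R]$, define

$$f_t(a)=\sum_y\sum_e w_e\,\mathbb E_\sigma\,g_e\Big(\big(a[\,y^v,\ v,\ \omega^{e,v}\circ\sigma\circ\Pi_t(y^v)^{-1}\,]\big)_{v\in e}\Big).\tag{14}$$

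This is a $\Lambda$-objective. As $\sigma$ varies, each string in (14) is uniform in $\Omega_v$. So the load of $(y,v,\omega)$ is the load of $v$ in $f^0$ divided by $|\Omega_v|$.

For a joint action $a$, let $b_{y,v}$ be the distribution of $a[y,v,\omega]$ for uniform $\omega\in\Omega_v$. Fix $y$. Under random $\sigma$, the terms in (14) have local distributions with marginals $b_{y^v,v}$, which do not depend on $e$. They form a feasible LP solution for $f^0$. Therefore $f_t(a)\le m^h\,\mathrm{lp}(f^0)$ for every $a$.

*The benchmark.* Set $a^\star[y,v,\omega]=\omega(\Pi_h(y)(1))$. In a term of (14), the agent corresponding to $v$ plays $\omega^{e,v}(\sigma(r))$, where

$$r=\pi_{t+1,y_{t+1}}\circ\cdots\circ\pi_{h,y_h}(1).$$

The index $r$ does not depend on $v$, so these actions have joint distribution $\mu_e$. Hence $f_t(a^\star)=m^h\,\mathrm{lp}(f^0)$, and $a^\star$ maximizes every $f_t$ of the epoch.

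*The algorithm's value.* The objectives before step $t$ do not involve the permutations $\pi_{t,\cdot}$. Condition on the earlier permutations and on the algorithm's action $a_t$, and define $b_{y,v}$ from $a_t$.

For fixed $y$ and $\sigma$, the permutations $\pi_{t,y_t+v}$, $v\in\mathbb Z_m$, are independent and uniform. So the strings in each term of (14) are independent and uniform in their sets $\Omega_v$. The expected contribution of $y$ is thus the expectation of $f^0$ under the product distribution $\prod_vb_{y^v,v}$. It follows that

$$\mathbb E f_t(a_t)\le m^h\,\mathrm{opt}(f^0).$$

Since $m^h\ge N/(mS)$, each step has expected regret $\Omega(N)$.

*Repetition.* For $N\ge(mS)^2$, we have $h\ge\frac12\log_mN$. Run $\lfloor\Delta/N\rfloor+1\ge(\Delta+N)/(2N)$ independent epochs, stopping at time $T$. If steps remain, use $f_t=0$ and keep the benchmark fixed.

The benchmark switches at most $N$ times between epochs, and so at most $\Delta$ times in total. The expected regret is $\Omega(\min\{NT,(\Delta+N)\log N\})$. For each algorithm, some realization of the permutations attains this bound. ∎

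### E. Proof of Proposition 2

*Part 1.* Fix $\varepsilon\in(0,1)$ with $\alpha\le\rho_{\rm LP}-\varepsilon$, and let $\theta=\varepsilon K^{-q}/2$. Replace $Y$ by a vector $p$ in the product of $N$ simplices, and use

$$\psi_g(z)=\max_\mu\{\mathbb E_\mu[g]-\lambda\|z-\bar x(\mu)\|_\infty\}.$$

Lemma 2 then holds with $\rho_{\rm LP}$, with the following changes to its proof:

- In Step 1, couple each coordinate of $\mu_e$ to its prescribed marginal. This loses at most $qK\delta$.
- In Step 2, take $\lambda=2/\delta$. A type is a random color together with the nearest point in a $(\delta/2)$-net of the simplex.
- In Step 3, a configuration is good if its types are distinct and their net points are within $\delta$ of $\bar x(\mu)$.

As in (4), there are vectors $b_e$ with $\|b_e\|_1\le\lambda$ and $g_e(a)\le\psi_{g_e}(p_t|_e)+\langle b_e,x(a)-p_t|_e\rangle$. Their padded sum $b_t=\sum_e w_eb_e$ satisfies

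$$\|b_t\|_2^2\le\|b_t\|_\infty\|b_t\|_1\le\lambda^2W(f_t).$$

Projected gradient ascent [19] with step size $\eta$ gives

$$2\eta\langle b_t,x_t-p_t\rangle\le\|p_t-x_t\|_2^2-\|p_{t+1}-x_t\|_2^2+\eta^2\lambda^2W(f_t).$$

Each agent contributes between $0$ and $2$ to a squared distance. The distance terms therefore sum to at most $2(N+\Delta)$. Taking $\eta=2\theta/\lambda^2$ gives (13) with $\rho=\rho_{\rm LP}$ and $J=(N+\Delta)/\eta$. We conclude as in Appendix C.

*Part 2.* Choose a finite subtask whose SDP ratio is below some $\alpha'<\alpha$. Raghavendra's theorem [7] states that, under UGC, it is NP-hard to approximate such a problem within any ratio above its basic SDP ratio. His reduction perturbs its queries independently, so terms with a repeated agent have negligible total weight and can be deleted.

Given an objective $f$, scale it so that $W(f)=1$. Its loads are then at most $1$, and $\mathrm{opt}(f)\ge K^{-q}$. Run the supposed algorithm with $f_t=f$ for a sufficiently large polynomial number of steps. The action of a random step has expected value at least $\frac{\alpha+\alpha'}2\mathrm{opt}(f)$. Repeating and keeping the best action gives an $\alpha'$-approximation with high probability. ∎

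### F. Proof of Theorem 3

*Unbounded overlap.* Choose $q$ with $(1-\varepsilon/K)^q\le\varepsilon$. Run the algorithm for $\mathrm{Cov}_{K,q}$ on the terms with at most $q$ agents. Before execution, each agent independently replaces its action by a uniform one with probability $\varepsilon$.

A covered term stays covered with probability at least $1-\varepsilon$. A term with more than $q$ agents is covered with probability at least $1-\varepsilon$, whatever actions were proposed. The ratios of $\mathrm{Cov}_{K,q}$ are at least those of $\mathrm{Cov}_K$, so the upper bounds carry over after halving $\varepsilon$. The lower bounds carry over because every gap instance has finite arity.

*The LP ratio.* Put $c=(1-1/K)^K$. Take $K$ agents and all $K^K$ terms on them whose sets $S_i$ are singletons. Every joint action covers a fraction $1-c$ of these terms. With uniform marginals, the LP covers each term with probability one. Hence $\rho_{\rm LP}\le1-c$.

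For the converse, we extend the rounding of [20]. In *rounding A*, agent $i$ independently plays $b$ with probability

$$\pi_i(b)=1-c^{p_{i,b}}+s_i,$$

where $s_i$ makes the probabilities sum to one. Strict concavity gives $\sum_b(1-c^{p_{i,b}})\le K(1-c^{1/K})=1$. So $s_i\ge0$, with equality only if $p_i$ is uniform. For nonempty $S$,

$$1-\pi_i(S)\le1-\sum_{b\in S}(1-c^{p_{i,b}})\le c^{p_i(S)}.\tag{15}$$

The overall inequality is strict unless $p_i$ is uniform and $|S|=1$.

A term has relaxed value $z\le\min\{1,\sum_ip_i(S_i)\}$. By (15), it is covered with probability at least $1-c^z\ge(1-c)z$. Thus $\rho_{\rm LP}=1-c$.

*The SDP ratio is larger.* Fix an SDP solution, and put $\delta=1/(2K^2(K+2))$. Call a term *critical* if it has exactly $K$ agents, all its sets are singletons, all its marginals satisfy $\|p_i-\mathbf 1/K\|_\infty<\delta$, and $z>1-\delta$.

Every noncritical term falls into one of three cases.

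1. Some agent has $|S_i|\ge2$ or $\|p_i-\mathbf 1/K\|_\infty\ge\delta$. By compactness, the right side of (15) can then be multiplied by a constant below one.
2. We have $z\le1-\delta$. By strict concavity, $1-c^z$ exceeds $(1-c)z$ by a constant multiple of $z$.
3. Neither case holds. Since $(K-1)(1/K+\delta)\le1-\delta$, the term has at least $K+1$ agents. Then $\sum_ip_i(S_i)\ge1+\delta$, and the term is missed with probability at most $c^{1+\delta}$.

So rounding A covers every noncritical term with probability at least $(1-c+\kappa_1)z$, for some $\kappa_1\in(0,c]$ depending only on $K$.

For *rounding B*, draw a standard Gaussian vector $\xi$ and set

$$\xi_{i,b}=\Big\langle\xi,\ v_{i,b}-\tfrac1K\sum_{b'}v_{i,b'}\Big\rangle.$$

These variables have variance at most $1$ and sum to zero over $b$. Given $\xi$, agent $i$ independently plays $b$ with probability $1/K+s\xi_{i,b}$. If one of these $K$ numbers is negative, it plays uniformly instead.

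Consider a critical term with $S_i=\{b_i\}$. Under its local distribution, two given agents both cover it with probability at most $\sum_ip_{i,b_i}-z\le(K+1)\delta$. Hence, for $i\ne j$,

$$\mathbb E[\xi_{i,b_i}\xi_{j,b_j}]\le(K+1)\delta-\frac2K\Big(\frac1K-\delta\Big)+\frac1{K^2}\le-\frac1{2K^2}.$$

As $s\to0$, the probability that one of its agents falls back to uniform play is $\exp(-\Omega(s^{-2}))$. Expanding $\mathbb E\prod_i(1-1/K-s\xi_{i,b_i})$, the term is missed with probability

$$c+s^2(1-1/K)^{K-2}\sum_{i<j}\mathbb E[\xi_{i,b_i}\xi_{j,b_j}]+O_K(s^3).$$

For small enough $s=s(K)$, this is at most $c-\kappa_2$, with $\kappa_2=\kappa_2(K)>0$.

Use B with probability $\kappa_1/2$, and A otherwise. Noncritical terms get ratio at least $1-c+\kappa_1/2$. Critical terms get ratio at least $1-c+\kappa_1\kappa_2/2$. Therefore $\rho_{\rm SDP}>1-c$. ∎

### G. Proof of Theorem 4

The nonconstant terms of $\mathrm{Cov}_{2,3}$ are the clauses with at most three literals. Appendix F gives $\rho_{\rm LP}=3/4$, since its gap instance has arity two. The rounding of Karloff and Zwick [21], whose analysis was completed in [22], satisfies each such clause with probability at least $7/8$ times its SDP value. So $\rho_{\rm SDP}\ge7/8$. The first two cases follow from Proposition 2 and (5).

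For the third case, we combine locally decodable codes with Håstad's encoding of a parity by four clauses [25]. A related connection between these codes and sample complexity appears in [26].

Let $\mathbb F=\mathbb F_{512}$ and $\mathcal S=\{1,147,365\}\subset\mathbb Z_{511}$. We use two facts from Efremenko's construction [23], the second of which rests on Grolmusz's set systems [24].

- There are an element $\gamma\in\mathbb F$ of order $511$ and a polynomial $Q(X)=\sum_{j=1}^3c_jX^{b_j}$ over $\mathbb F$ such that $Q(1)=1$ and $Q(\gamma^s)=0$ for all $s\in\mathcal S$.
- For all large $h$, there are $k\ge\exp(\Omega((\log h)^2/\log\log h))$ vectors $u_1,\dots,u_k\in\mathbb Z_{511}^h$ such that $\langle u_t,u_t\rangle=0$, and $\langle u_s,u_t\rangle\in\mathcal S$ for $s\ne t$.

Take the largest $h$ with $3\cdot511^h\le N$. Then $511^h=\Omega(N)$, and $k\ge\ell(N)$ for a suitable constant in $\ell$. Use the agents $(j,y)\in[3]\times\mathbb Z_{511}^h$, with actions in $\mathbb F_2$.

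Draw $\omega_1,\dots,\omega_k\in\mathbb F$ independently and uniformly. With $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ the field trace, set

$$a^\star[j,y]=\mathrm{Tr}\Big(c_j\sum_{s=1}^k\omega_s\gamma^{\langle u_s,y\rangle}\Big).$$

The two facts give $Q(\gamma^{\langle u_s,u_t\rangle})=\mathbf 1(s=t)$. Hence, for every $t$ and $y$, the action $a=a^\star$ satisfies

$$\sum_{j=1}^3a[j,\,y+b_ju_t]=\mathrm{Tr}\big(\omega_t\gamma^{\langle u_t,y\rangle}\big).\tag{16}$$

For each $y$, let $f_t$ contain the four clauses that exclude the assignments violating (16), each with weight $1/4$. The triples in (16) partition the agents in use, so their loads equal $1$. A triple earns $1$ if its equation holds and $3/4$ otherwise. Thus $a^\star$ maximizes $f_t$, with value $511^h$.

The earlier objectives depend only on $\omega_1,\dots,\omega_{t-1}$. The right side of each equation (16) is therefore a uniform bit, independent of the algorithm's action. So $\mathbb Ef_t(a_t)=\frac78\cdot511^h$.

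For $\alpha>7/8$, the expected regret is $\Omega(N)$ at each of the $k$ steps. Repeating independent epochs as in Appendix D completes the proof. ∎
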